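\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\prox}{\mathbf{prox}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}
\allowdisplaybreaks

\begin{document}
\title{FedDyad: Minimax-Optimal Non-Convex Composite Federated Learning on Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composite federated learning minimizes an average of client losses plus a non-smooth regularization term. FedCanon solves this problem with one proximal evaluation per round, but its guarantee has a residual error and needs all clients in every round. Later work removes the residual, yet the best possible cost under partial participation and gradient noise has remained open, even without regularization. We determine this cost up to absolute constants. The proposed algorithm, \textbf{FedDyad}, combines control variables with gradient differences taken over dyadic time scales. With $S$ of $N$ clients per round and $K$ stochastic gradients per client, it finds an $\epsilon$-stationary point in
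$\cO\big(\frac NS+\frac{L\Delta}{\epsilon^2}(1+\frac{\sqrt N}{S}+\frac{\sigma^2}{SK\epsilon^2})\big)$
rounds, using at most one proximal evaluation per round, on the server. Only smoothness and bounded variance are assumed of the losses, and the regularization term may be any proper closed function. The best previous bound in this oracle model has $N^{2/3}$ in place of $\sqrt N$ and covers smooth problems. We also obtain the exact gain from local updates under Hessian similarity. Lower bounds for all randomized algorithms show that FedDyad is optimal in rounds, stochastic gradients and proximal evaluations at the same time. A restarted version converges without residual under the Polyak-{\L}ojasiewicz condition.
\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Non-convex Composite Optimization, Partial Participation, Minimax Complexity.
\end{IEEEkeywords}

\section{Introduction}
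In Federated Learning (FL), clients keep their data and train a common model by exchanging messages with a server \cite{fedavg}. Constraints and structure such as sparsity lead to the composite problem
\begin{equation}\label{eq:problem}
\min_{z\in\mathbb R^d}\ \phi(z)=f(z)+h(z),\qquad f=\frac1N\sum_{i=1}^Nf_i,
\end{equation}
where client $i$ holds the smooth, possibly non-convex loss $f_i$, and $h$ is accessed through its proximal operator. An algorithm for \eqref{eq:problem} spends communication rounds, stochastic gradients and proximal evaluations. Suppose that a round involves at most $S$ clients, each computing at most $K$ stochastic gradients of variance at most $\sigma^2$. For smoothness $L$, initial gap $\Delta$ and target accuracy $\epsilon$, we write
\[
\Lambda=L\Delta/\epsilon^2,\qquad \nu=\sigma^2/\epsilon^2 .
\]

Zhou et al.\ \cite{fedcanon} proposed FedCanon, in which only the server evaluates the proximal operator, once per round. They take $S=N$ and a weakly convex $h$ whose subgradients have squared norm at most $B_h$. With $K_0$ local steps of batch size $B_0$, their main theorem bounds the mean squared proximal gradient over $T$ rounds by
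\begin{equation}\label{eq:canon}
\cO\Big(\frac1T\Big)+\frac{50\sigma^2}{B_0K_0}+\frac{\sigma^2}{8B_0}+B_h .
\end{equation}
Three problems separate this result, and the work that followed it, from a complete theory.

\textbf{P1: Residual Error and Proximal Cost}.
The last three terms of \eqref{eq:canon} do not decrease with $T$. FedNMap \cite{fednmap} removes them and needs $\cO(\Lambda+\Lambda\nu/(NK))$ rounds plus an initialization term, but every client evaluates the proximal operator at every local step. The method of \cite{dai} keeps one server-side proximal step and needs $\cO(\epsilon^{-2})$ rounds, with local subproblems solved to a relative error. When $S=N$, the order of FedNMap is also reached by proximal minibatch SGD \cite{ghadimi,xu} if gradients are accumulated over several rounds. The remaining difficulty therefore lies in partial participation and in the use of local updates.

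\textbf{P2: Partial Participation with Noisy Gradients}.
For $h=0$ and arbitrary heterogeneity, SCAFFOLD \cite{scaffold} pays $\Lambda(N/S)^{2/3}$ rounds for client sampling, and SCAFFOLD-M \cite{scaffoldm} pays $\Lambda N^{2/3}/S$. Recursive estimators \cite{sarah,spider} reduce this to $\Lambda\sqrt N/S$ when local gradients are exact. Jiang et al.\ \cite{jiang} obtain this order with $L$ replaced by the Hessian dissimilarity $\delta$. However, a recursive estimator adds new noise at every step. Stochastic versions such as \cite{bvr,patel} cancel it by evaluating one sample at two points and assuming that the stochastic gradients are themselves smooth. Neither \cite{fedcanon} nor \cite{fednmap} makes that assumption.

\textbf{P3: Incomplete Lower Bounds}.
Known lower bounds treat separate parts of the problem. The sequential stochastic case is settled in \cite{arjevani}, building on \cite{carmon}, and sequential finite sums of individually smooth functions in \cite{peng}. For identical clients, the better of minibatch and single-machine SGD is essentially optimal \cite{woodworth}. The similarity-dependent bounds of \cite{patel}, and those of \cite{wang} for strongly convex quadratics, concern zero-respecting algorithms, while those of \cite{tovmasyan} concern variants of SCAFFOLD. Centralized constrained problems are treated in \cite{barrier}. We know of no matching bounds that cover $N,S,K,\sigma$ and $\delta$ jointly.

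\begin{table}[t]
\centering
\renewcommand\arraystretch{1.4}
\caption{Orders of Round Complexity for Non-Convex FL without Bounded Gradient Dissimilarity.}\label{tab}
\begin{tabular}{l|cccl}
\toprule
\textbf{Methods}&\textbf{Term $h$}&\textbf{$\sigma>0$?}&\textbf{$S<N$?}&\textbf{Rounds, apart from initialization}\\
\midrule
FedCanon \cite{fedcanon}&weakly convex, $B_h<\infty$&yes&no&residual error \eqref{eq:canon}\\
FedNMap \cite{fednmap}&weakly convex&yes&no&$\Lambda(1+\frac{\nu}{NK})$\\
SCAFFOLD-M \cite{scaffoldm}&$0$&yes&yes&$\Lambda(1+\frac{N^{2/3}}S+\frac\nu{SK})$\\
I-CGM-RG-SAGA \cite{jiang}&$0$&no&yes&$\Lambda\frac\delta L(1+\frac{\sqrt N}S)$, with $K$ unrestricted\\
\midrule
FedDyad II&proper, closed&yes&yes&$\Lambda(1+\frac{\delta\sqrt N}{LS}+\frac\nu{SK})$\\
FedDyad and lower bound&proper, closed&yes&yes&$\Lambda(\frac\delta L(1+\frac{\sqrt N}S)+\min\{1,\frac{1+\nu}K\}+\frac\nu{SK})$\\
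\bottomrule
\end{tabular}
\end{table}

\textbf{Contributions.}
We address these problems with FedDyad, a \underline{Fed}erated algorithm with \underline{Dyad}ic gradient tracking. TABLE~\ref{tab} compares it with earlier methods.
\begin{itemize}
\item \textbf{A Faster Primal-Only Algorithm.} FedDyad has no residual error and needs neither weak convexity nor bounded subgradients of $h$. Under bounded variance alone, it attains the $\sqrt N/S$ sampling term together with full linear speedup in $SK$. Even for $h=0$ and without similarity, this improves on SCAFFOLD-M by a factor of up to $N^{1/6}$.
\item \textbf{The Minimax Complexity.} We prove matching lower bounds for all randomized algorithms, with adaptive client selection and unrestricted messages. They hold for all $N,S,K,\sigma,\delta$ in our model and lose no logarithmic factor. One run of FedDyad is optimal in all three resources.
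\item \textbf{Exact Convergence under the PL Condition.} Restarting FedDyad removes the residual from the Polyak-{\L}ojasiewicz (PL) theorem of \cite{fedcanon} and allows partial participation. The number of proximal evaluations is logarithmic in the accuracy.
\end{itemize}
The tree-shaped estimator is adapted from private optimization \cite{asi,arora}, and the hard function from \cite{peng}. Appendix~\ref{app:rel} details what is borrowed.

\textbf{Notation.}
Let $[N]=\{1,\dots,N\}$, let $\|\cdot\|$ be the Euclidean norm, and let $\partial$ be the Fr\'echet subdifferential. We write $\prox_{\alpha h}\{y\}=\arg\min_x\{h(x)+\frac1{2\alpha}\|x-y\|^2\}$. The symbols $\cO$, $\Omega$ and $\Theta$ hide absolute constants only.

\section{Proposed Algorithm}
We first fix the assumptions and the cost model, and then describe the algorithm and a variant.

\subsection{Problem Formulation}\label{sec:model}
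Throughout, $N\ge2$, $1\le S\le N$ and $K\ge2$. The case $K=1$ reduces to $K=2$ by calling each set of clients twice.

\begin{assumption}\label{a1}
The initial point satisfies $\phi(z^0)-\phi^*\le\Delta<\infty$, where $\phi^*=\inf\phi$.
\end{assumption}
\begin{assumption}\label{a2}
The gradient $\nabla f$ is $L$-Lipschitz, and each $r_i:=\nabla f_i-\nabla f$ is $\delta$-Lipschitz, where $0<\delta\le2L$.
\end{assumption}
If every $f_i$ is $L$-smooth, as in \cite{fedcanon}, then Assumption~\ref{a2} holds with $\delta=2L$. It is thus no extra restriction, and it places no bound on $\|r_i\|$.

\begin{assumption}\label{a3}
The function $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper and closed, and an oracle returns a measurable selection of $\prox_{\alpha h}$ for $\alpha=1/(2L)$.
\end{assumption}
This proximal set is non-empty, because $h\ge\phi^*-f$ makes its objective coercive. If $h$ is $\rho$-weakly convex, replacing $L$ by $\max\{L,\rho\}$ makes the proximal problem strongly convex.

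\begin{assumption}\label{a4}
A call to the oracle of client $i$ at $x$ draws a fresh independent $\xi$ and returns $g_i(x;\xi)$, where $\E g_i(x;\xi)=\nabla f_i(x)$ and $\E\|g_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assumption}
Every occurrence of $g_i^b(x)$ below denotes the average of $b$ fresh calls.

We measure stationarity by $\G(z)=\dist(0,\nabla f(z)+\partial h(z))$, which is $+\infty$ if $\partial h(z)$ is empty. A random point $\hat z$ is \emph{$\epsilon$-stationary} if $\E\G(\hat z)^2\le\epsilon^2$. This controls the proximal gradient $G^\alpha(z)=\frac1\alpha(z-\prox_{\alpha h}\{z-\alpha\nabla f(z)\})$ used in \cite{fedcanon}. Indeed, let $h$ be $\rho$-weakly convex and $\alpha\rho<1$. Then $z=\prox_{\alpha h}\{z+\alpha q\}$ for all $q\in\partial h(z)$, and the proximal operator is $(1-\alpha\rho)^{-1}$-Lipschitz, so
\begin{equation}\label{eq:measure}
\|G^\alpha(z)\|\le\G(z)/(1-\alpha\rho).
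\end{equation}

In a \emph{round}, the server sends messages to at most $S$ clients. Each of them makes at most $K$ adaptive calls to its own oracle and replies, while the other clients are idle. We denote by $R$, $Q$ and $P$ the total numbers of rounds, gradient calls and proximal evaluations.

\subsection{The FedDyad Algorithm}
After one initial pass over the clients, FedDyad needs only uniformly random participants. An \emph{$n$-sample} takes $r=\lceil n/S\rceil$ rounds, each contacting an independent, uniformly random set of $\lceil n/r\rceil\le S$ clients. The resulting multiset $\mathcal S$ has between $n$ and $2n$ elements, and $\avg_{i\in\mathcal S}$ denotes the average over it.

The inputs are positive integers $T$, $H$ and $B$: the number of iterations, the number of proximal steps per iteration, and an effective batch size. We require
\begin{equation}\label{eq:H}
6\delta(H-1)\le L,\qquad 2B(H-1)\le K .
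\end{equation}
Let $\theta=\delta H/L$, let $J\ge0$ be the least integer with $8\theta2^J\ge\sqrt N$, and let $\tau=2^J$. The \emph{level} $\ell(t)$ of an iteration $t$ is the largest $\ell\le J$ such that $2^\ell$ divides $t$. Put $B_\ell=2^{\ell/2}B$ for $\ell<J$, put $B_J=B$, and set
\begin{equation}\label{eq:n}
n_\ell=\Big\lceil256\,\theta^2\,2^{(3\ell+J)/2}+\frac{B_\ell}{\lfloor K/2\rfloor}\Big\rceil,\qquad b_\ell=\Big\lceil\frac{B_\ell}{n_\ell}\Big\rceil,\qquad 0\le\ell\le J.
\end{equation}
Then $2b_\ell\le K$, $n_\ell b_\ell\ge B_\ell$ and $n_J\ge4N$. Together with \eqref{eq:H}, the first inequality shows that no client in Algorithm~\ref{alg} makes more than $K$ calls in a round.

\begin{algorithm}[t]
\caption{FedDyad}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $z^0$, integers $T,H,B\ge1$ satisfying \eqref{eq:H}, and $\alpha=1/(2L)$.
\STATE Collect $\tilde g_i=g_i^{b_J}(z^0)$ from all clients in $\lceil N/S\rceil$ rounds. Set $c_i=\tilde g_i-\frac1N\sum_j\tilde g_j$.
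\FOR{$t=0,\dots,T-1$}
\STATE Let $\ell=\ell(t)$ and draw an $n_\ell$-sample $\mathcal S$.
\IF{$\ell=J$}
\STATE Set $v^t=\frac1N\sum_jc_j+\avg_{i\in\mathcal S}[g_i^{b_J}(z^t)-c_i]$.
\STATE Draw a second $n_J$-sample. For each client $i$ in it, set $c_i=g_i^{b_J}(z^t)-v^t$.
\ELSE
\STATE Set $v^t=v^{t-2^\ell}+\avg_{i\in\mathcal S}[g_i^{b_\ell}(z^t)-g_i^{b_\ell}(z^{t-2^\ell})]$.
\ENDIF
\STATE \textbf{On the server:} set $x^{t,0}=z^t$, $v^{t,0}=v^t$ and $x^{t,1}\in\prox_{\alpha h}\{z^t-\alpha v^t\}$.
\STATE \textbf{On any one client $i$} (one round, only if $H>1$): for $k=1,\dots,H-1$, set
\STATE \qquad $v^{t,k}=v^t+g_i^B(x^{t,k})-g_i^B(z^t)$ and $x^{t,k+1}\in\prox_{\alpha h}\{x^{t,k}-\alpha v^{t,k}\}$.
\STATE Set $z^{t+1}=x^{t,H}$.
\ENDFOR
\STATE \textbf{Output:} $\hat z=x^{t,k+1}$, with $0\le t<T$ and $0\le k<H$ drawn uniformly in advance.
\end{algorithmic}
\end{algorithm}

The control variable $c_i$ tracks $r_i$ and can be stored by client $i$, with the server keeping only the sum. Every $\tau$ iterations, these variables give a new unbiased estimate of $\nabla f$. In between, $v^t$ is built from $v^{t-2^{\ell(t)}}$ rather than from $v^{t-1}$, so it contains at most one noisy difference from each level. High levels are rare and can afford large samples. For this reason both the noise and the cost sum geometrically over the levels.

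\subsection{A Variant for Expensive Proximal Operators}
The choice $H=1$ always satisfies \eqref{eq:H}, and we call it \textbf{FedDyad II}. It retains the main feature of FedCanon: clients never evaluate the proximal operator, and the server does so at most once per round. Since the batch is spread over clients and rounds, any accuracy is reachable even with $K=2$ and $S=1$.

\section{Convergence Analysis}
This section gives the upper bounds for general non-convex and PL problems, followed by the lower bounds. The analysis compares the total movement with the total estimation error,
\[
\mathcal X=L^2\sum_{t,k}\E\|x^{t,k+1}-x^{t,k}\|^2,\qquad
\mathcal E=\sum_{t,k}\E\|v^{t,k}-\nabla f(x^{t,k})\|^2,
\]
where $0\le t<T$ and $0\le k<H$. The next two lemmas are proved in Appendices~\ref{app:l1} and~\ref{app:l2}.

\begin{lemma}\label{l1}
Under Assumptions \ref{a1}--\ref{a4}, we have $\mathcal X\le4L[\phi(z^0)-\phi^*]+4\mathcal E$ and $\sum_{t,k}\E\G(x^{t,k+1})^2\le4\mathcal E+12\mathcal X$.
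\end{lemma}
\begin{lemma}\label{l2}
Under Assumptions \ref{a1}--\ref{a4} and \eqref{eq:H}, $\mathcal X$ is finite and $\mathcal E\le\mathcal X/8+34\,TH\sigma^2/B$.
\end{lemma}

\begin{remark}
The error recursion of \cite{fedcanon} contains $\|\nabla f(z^t)\|^2$, which need not vanish at a stationary point of $\phi$. This is the origin of $B_h$ in \eqref{eq:canon}. Lemma~\ref{l2} charges the error to the movement of the iterates instead. Its noise coefficient is also independent of $\tau$, which is what resolves P2.
\end{remark}

\subsection{Convergence under General Non-Convex Settings}
Define
\begin{align*}
R^\star&=\frac NS+\Lambda\Big[\frac\delta L\Big(1+\frac{\sqrt N}S\Big)+\min\Big\{1,\frac{1+\nu}K\Big\}+\frac\nu{SK}\Big],\\
Q^\star&=N+\Lambda\Big[1+\frac{\delta\sqrt N}L+\nu\Big],\qquad P^\star=\Lambda .
\end{align*}
Substituting Lemma~\ref{l2} into Lemma~\ref{l1} eliminates $\mathcal X$ and $\mathcal E$. Counting the samples at each level then gives the main result; see Appendix~\ref{app:t1}.

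\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a4} and \eqref{eq:H}, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\E\G(\hat z)^2\le\frac{100L[\phi(z^0)-\phi^*]}{TH}+\frac{3536\,\sigma^2}B .
\end{equation}
For $0<\epsilon^2\le L\Delta$, choose
\[
B=1+\lfloor7072\nu\rfloor,\qquad H=1+\Big\lfloor\min\Big\{\frac K{2B},\frac L{6\delta},\Lambda\Big\}\Big\rfloor,\qquad T=\Big\lceil\frac{200\Lambda}H\Big\rceil .
\]
Then $\hat z$ is $\epsilon$-stationary, and on every run
\[
R=\cO(R^\star),\qquad Q=\cO(Q^\star),\qquad P\le202P^\star .
\]
With $H=1$ instead (FedDyad II), the same conclusions hold with $R=\cO(R^\star+\Lambda)$.
\end{theorem}

In particular, if each $f_i$ is $L$-smooth, both versions need
\begin{equation}\label{eq:plain}
R=\cO\Big(\frac NS+\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sqrt N}S\Big)+\frac{L\Delta\sigma^2}{SK\epsilon^4}\Big).
\end{equation}

\begin{remark}
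Unlike $B_0$ in \eqref{eq:canon}, the parameter $B$ is not limited by the work of a round, and its whole cost is included in $R$. For $S=N$, \eqref{eq:plain} is the order of FedNMap without its initialization term, while the number of proximal evaluations falls from order $\Lambda(NK+\nu)$ to order $\Lambda$. For $\sigma=0$, $h=0$ and $K\ge L/\delta$, the order $R^\star$ is that of \cite{jiang}.
\end{remark}

\subsection{Convergence under the PL Condition}
\begin{assumption}\label{a5}
There is $\mu\in(0,L]$ such that $\G(z)^2\ge2\mu[\phi(z)-\phi^*]$ for all $z$.
\end{assumption}
By \eqref{eq:measure}, the PL condition of \cite{fedcanon} implies this one, with its constant multiplied by $(1-\alpha\rho)^2$. Each call to Algorithm~\ref{alg} now halves the expected gap, as shown in Appendix~\ref{app:t2}.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a5} hold, and let $0<\eta\le\Delta/2$, $\kappa=L/\mu$ and $M=\lceil\log_2(\Delta/\eta)\rceil$. For $j=0,\dots,M-1$, run Algorithm~\ref{alg} from the previous output, with the parameters of Theorem~\ref{t1} for the gap $\Delta_j=2^{-j}\Delta$ and the accuracy $\epsilon_j^2=\mu\Delta_j$. The last output satisfies $\E\phi(\hat z)-\phi^*\le\eta$, with $P\le202\kappa M$ and
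\[
R=\cO\Big(\Big[\frac NS+\frac\delta\mu\Big(1+\frac{\sqrt N}S\Big)\Big]M+\kappa\min\Big\{M,\frac MK+\frac{\sigma^2}{K\mu\eta}\Big\}+\frac{\kappa\sigma^2}{SK\mu\eta}\Big).
\]
For FedDyad II, the minimum is replaced by $M$.
\end{theorem}
For $\sigma=0$, this is linear convergence to the optimal value. For $\sigma>0$, the bound stated in \cite{fednmap} contains a further term proportional to $\sigma/\sqrt{\mu\eta}$ that does not improve with $N$ or $K$. No such term appears here.

\subsection{Matching Lower Bounds}
Consider any randomized algorithm in the model of Section~\ref{sec:model}. It knows $z^0$, $d$ and all the parameters, and learns about $f_i$ and $h$ only through their oracles. It may select clients adaptively and send arbitrary messages. Every party may evaluate the proximal operator, with any step size. The numbers $R,Q,P$ are hard budgets that do not depend on $d$.

\begin{theorem}\label{t3}
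There is an absolute constant $c>0$ with the following property. Let $\epsilon^2\le cL\Delta$. If an algorithm returns an $\epsilon$-stationary point for every instance of Assumptions \ref{a1}--\ref{a4}, in every dimension, then
\[
R\ge cR^\star,\qquad Q\ge cQ^\star,\qquad P\ge cP^\star .
\]
In the hard instances, each $f_i$ is $L$-smooth. Those for $R$ and $Q$ have $h=0$. Those for $P$ have identical clients and exact gradients, and $h$ is the indicator of a compact convex set.
\end{theorem}

The proof, in Appendix~\ref{app:t3}, uses a chain of hidden directions. Each direction is cut into $n$ shares, and more than half of them are needed to reach the next one. Distributing the shares over clients, over noise outcomes, or between the gradient and proximal oracles gives the different terms.

\begin{remark}
Theorems~\ref{t1} and~\ref{t3} show that the minimax round complexity is $\Theta(R^\star)$, and that \eqref{eq:plain} is optimal for individually $L$-smooth losses. Local updates can reduce the order of $R$ only if both $\delta\ll L$ and $K\gg1+\nu$. An algorithm with at most one proximal evaluation per round has $R\ge P$, hence $R=\Omega(R^\star+\Lambda)$. So FedDyad II is optimal in that class for every $\delta$.
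\end{remark}

\section{Conclusion}
We determined the round, gradient and proximal complexities of non-convex composite FL up to absolute constants, and attained all three with one primal-only algorithm. The results concern the bounded-variance oracle of Assumption~\ref{a4}. Faster rates are possible when stochastic gradients are smooth and samples can be reused \cite{patel}.

This study is theoretical. The constants have not been optimized, the tuning uses $L,\delta,\sigma$ and $\Delta$, and we do not claim that Theorem~\ref{t2} is optimal. Adaptive tuning, experiments and matching PL lower bounds are left for future work.

\appendices
\section{Relationship with Other Algorithms and Lower Bounds}\label{app:rel}
\subsubsection{Algorithms}
Gradient differences arranged on a binary tree were used for differential privacy in \cite{asi,arora}, and nested reference points appear in \cite{snvrg}. The level-$J$ estimator is of SAGA and SCAFFOLD type \cite{saga,scaffold}, and \cite{jiang} combines such an estimator with a recursive one for exact gradients. Corrected local steps on a single client appear in \cite{bvr,patel,tovmasyan}. Lemma~\ref{l1} follows the argument of \cite{xu} for non-convex regularization terms. Our contribution is their combination with the allocation \eqref{eq:n}. It makes the costs of client sampling and of oracle noise add, without sample-wise smoothness and without logarithmic loss.

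\subsubsection{Lower Bounds}
The function \eqref{eq:chain} is a variant of the dense weak hiding chain of Peng et al.\ \cite{peng}, who prove the sequential $\sqrt N$ bound for individually smooth finite sums. Placing noise only on the first undiscovered link comes from \cite{arjevani}, and the $N/S$ term is the standard hidden-client argument (see, e.g., \cite{wang}). For centralized problems, \cite{barrier} gives lower bounds of order $\epsilon^{-2}$ that proximal gradient descent matches in both oracle counts, so we do not claim the order of $P^\star$ as new. What we add is a single argument, based on coordinate shares, for parallel rounds with local queries. It bounds the progress per round deterministically, which avoids logarithmic factors in $S$.

\section{A Technical Lemma}
\begin{lemma}\label{l3}
Fix $p_1,\dots,p_N,q\in\mathbb R^d$, and let $\bar p$ be the mean of the $p_i$. Suppose that each occurrence of $i$ in an $n$-sample returns $p_i$ plus independent centered noise of variance at most $\omega$. Then the average $\hat p$ of the replies satisfies
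\[
\E\hat p=\bar p,\qquad\E\|\hat p-\bar p\|^2\le\frac1n\Big(\frac1N\sum_i\|p_i-q\|^2+\omega\Big).
\]
Each client is absent from the sample with probability at most $e^{-n/N}$.
\end{lemma}
\begin{proof}
There are $r$ independent sets of size $s$, with $rs\ge n$. The mean of $s$ draws without replacement is unbiased and has variance at most $\frac1{sN}\sum_i\|p_i-\bar p\|^2\le\frac1{sN}\sum_i\|p_i-q\|^2$. The noise adds at most $\omega/s$, and averaging the sets divides the variance by $r$. A client is absent with probability $(1-s/N)^r\le e^{-n/N}$.
\end{proof}

\section{Proof of Lemma \ref{l1}}\label{app:l1}
Write $x=x^{t,k}$, $x^+=x^{t,k+1}$, $v=v^{t,k}$, $p=x^+-x$ and $e=v-\nabla f(x)$. Comparing $x^+$ with $x$ in the proximal problem gives $h(x^+)+\langle v,p\rangle+L\|p\|^2\le h(x)$. Adding the smoothness inequality for $f$, we obtain
\begin{equation}\label{eq:descent}
\phi(x^+)-\phi(x)\le-\langle e,p\rangle-\frac L2\|p\|^2\le\frac{\|e\|^2}L-\frac L4\|p\|^2 .
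\end{equation}
Multiplying by $4L$ and summing over all steps proves the first claim.

Optimality of $x^+$ also gives $-v-2Lp\in\partial h(x^+)$. Hence
\[
\G(x^+)\le\|\nabla f(x^+)-\nabla f(x)-e-2Lp\|\le\|e\|+3L\|p\| .
\]
The second claim follows from $(a+3b)^2\le4a^2+12b^2$.

\section{Proof of Lemma \ref{l2}}\label{app:l2}
Let $V_t=\E\|v^t-\nabla f(z^t)\|^2$, $d_t=\E\|z^{t+1}-z^t\|^2$ and $Z=\sum_{t<T}d_t$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
Z\le\frac{H\mathcal X}{L^2},\qquad \E\|z^t-z^s\|^2\le(t-s)\sum_{j=s}^{t-1}d_j\quad(s<t).
\end{equation}

\emph{Step 1: level $J$.}
For $m\tau<T$, let $D_m$ and $D_m^+$ be the values of $\frac1N\sum_i\E\|c_i-r_i(z^{m\tau})\|^2$ before and after iteration $m\tau$. Centering does not increase a sum of squares, so $D_0\le\sigma^2/b_J$. Apply Lemma~\ref{l3} conditionally on the past, with $p_i=\nabla f_i(z^{m\tau})-c_i$ and $q=\nabla f(z^{m\tau})$. This gives
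\begin{equation}\label{eq:root}
V_{m\tau}\le(D_m+\sigma^2/b_J)/n_J .
\end{equation}
Since $n_J\ge4N\ge8$, the second sample misses a client with probability at most $e^{-4}$, independently of the past. For a client in that sample, the new $c_i-r_i(z^{m\tau})$ equals fresh noise minus $v^{m\tau}-\nabla f(z^{m\tau})$. Therefore
\[
D_m^+\le e^{-4}D_m+\frac{\sigma^2}{b_J}+V_{m\tau}\le\frac{D_m}4+\frac{2\sigma^2}{b_J}.
\]
For $(m+1)\tau<T$, put $U_m=\E\|z^{(m+1)\tau}-z^{m\tau}\|^2$. Assumption~\ref{a2} gives $D_{m+1}\le2D_m^++2\delta^2U_m$, and by induction
\[
D_m\le\frac{8\sigma^2}{b_J}+2\delta^2\sum_{j<m}2^{-(m-1-j)}U_j .
\]
By \eqref{eq:cs}, $\sum_jU_j\le\tau Z$. At most $\tau$ indices $t$ share one value of $\lfloor t/\tau\rfloor$, and $n_Jb_J\ge B$. Hence \eqref{eq:root} yields
\begin{equation}\label{eq:roots}
\sum_{t<T}V_{\tau\lfloor t/\tau\rfloor}\le\frac{4\delta^2\tau^2}{n_J}Z+\frac{9T\sigma^2}B .
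\end{equation}

\emph{Step 2: lower levels.}
Let $\ell=\ell(t)<J$ and $s=t-2^\ell$. Given the past, $v^t-v^s$ is unbiased for $q=\nabla f(z^t)-\nabla f(z^s)$, so its error is uncorrelated with that of $v^s$. Lemma~\ref{l3} with $p_i=\nabla f_i(z^t)-\nabla f_i(z^s)$ and $\omega=2\sigma^2/b_\ell$, followed by \eqref{eq:cs}, gives
\begin{equation}\label{eq:edge}
V_t\le V_{t-2^\ell}+\frac{\delta^22^\ell}{n_\ell}\sum_{j=t-2^\ell}^{t-1}d_j+\frac{2\sigma^2}{B_\ell}.
\end{equation}
Iterating \eqref{eq:edge} clears the binary digits of $t$ from the lowest upward. It visits each level at most once and ends at $\tau\lfloor t/\tau\rfloor$. An index $t'$ of level $\ell<J$ is visited only from the $2^\ell$ indices $t\in[t',t'+2^\ell)$. Moreover, the intervals $[t'-2^\ell,t')$ belonging to one level are disjoint. Summing over $t$ and using \eqref{eq:roots},
\[
\sum_{t<T}V_t\le\delta^2Z\Big(\sum_{\ell<J}\frac{4^\ell}{n_\ell}+\frac{4\cdot4^J}{n_J}\Big)+\frac{T\sigma^2}B\Big(9+2\sum_{\ell\ge0}2^{-\ell/2}\Big).
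\]
By \eqref{eq:n}, $4^\ell/n_\ell\le2^{(\ell-J)/2}/(256\theta^2)$. Since $\sum_{j\ge1}2^{-j/2}<2.5$, the first bracket is at most $7/(256\theta^2)$ and the second is at most $16$. With $\theta=\delta H/L$ and \eqref{eq:cs}, we get
\begin{equation}\label{eq:V}
H\sum_{t<T}V_t\le\frac7{256}\mathcal X+\frac{16TH\sigma^2}B .
\end{equation}

\emph{Step 3: local updates.}
The error $v^{t,k}-\nabla f(x^{t,k})$ is the sum of $v^t-\nabla f(z^t)$, of $r_i(x^{t,k})-r_i(z^t)$, and of conditionally centered noise of variance at most $2\sigma^2/B$. The last two terms are absent for $k=0$. Thus
\[
\E\|v^{t,k}-\nabla f(x^{t,k})\|^2\le2V_t+2\delta^2k\sum_{j<k}\E\|x^{t,j+1}-x^{t,j}\|^2+\frac{2\sigma^2}B .
\]
By \eqref{eq:H}, $\delta^2H(H-1)\le2\delta^2(H-1)^2\le L^2/18$. Summing over $t,k$ and using \eqref{eq:V},
\[
\mathcal E\le\Big(\frac7{128}+\frac1{18}\Big)\mathcal X+\frac{34TH\sigma^2}B\le\frac{\mathcal X}8+\frac{34TH\sigma^2}B .
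\]

Finally, Steps 1--3 bound the second moment of each error by those of earlier movements. Partial sums of \eqref{eq:descent} bound each movement by $\Delta$ and the errors up to that step. By induction over the steps, all these moments are finite.

\section{Proof of Theorem \ref{t1}}\label{app:t1}
\emph{Accuracy.}
Put $A=L[\phi(z^0)-\phi^*]$ and $W=34TH\sigma^2/B$. Lemmas~\ref{l1} and~\ref{l2} give $\mathcal X\le4A+\mathcal X/2+4W$. Hence $\mathcal X\le8A+8W$ and $\mathcal E\le A+2W$, so
\[
\sum_{t,k}\E\G(x^{t,k+1})^2\le100A+104W .
\]
Dividing by $TH$ proves \eqref{eq:main}. For either choice of $H$, condition \eqref{eq:H} holds and each term of \eqref{eq:main} is at most $\epsilon^2/2$.

\emph{Proximal evaluations.}
Since $\Lambda\ge1$, we have $H\le2\Lambda$ and $P=TH\le200\Lambda+H\le202\Lambda$.

\emph{Sample sizes.}
If $H=1$ then $\theta\le2$, and otherwise $\theta\le1/3$ by \eqref{eq:H}. Minimality of $J$ gives $\theta\tau\le\max\{\theta,\sqrt N/4\}\le2\sqrt N$. In particular, $n_J=\cO(N+B/K)$, which covers $t=0$. At most $T2^{-\ell}$ indices $1\le t<T$ have level $\ell$. Also,
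\[
\sum_{\ell\le J}2^{-\ell}\theta^22^{(3\ell+J)/2}=\cO(\theta^2\tau)=\cO(\theta\sqrt N),\qquad\sum_{\ell\le J}2^{-\ell}B_\ell=\cO(B).
\]
As $T\theta=TH\delta/L=\cO(\Lambda\delta/L)$, it follows that
\begin{equation}\label{eq:count}
\sum_{t<T}n_{\ell(t)}=\cO\Big(N+T+\Lambda\frac{\delta\sqrt N}L+\frac{TB}K\Big),\qquad\sum_{t<T}B_{\ell(t)}=\cO(TB).
\end{equation}

\emph{Gradient calls.}
A sample of level $\ell$ uses at most $4n_\ell b_\ell\le4(B_\ell+n_\ell)$ calls. The initial pass uses $Nb_J\le n_Jb_J$ calls, and the local updates use at most $2THB$. With \eqref{eq:count} and $B=\cO(1+\nu)$, this gives $Q=\cO(Q^\star)$.

\emph{Rounds.}
An $n$-sample takes at most $1+n/S$ rounds. By \eqref{eq:count} and $T=\cO(\Lambda)$,
\[
R=\cO\Big(\frac NS+T+\Lambda\frac{\delta\sqrt N}{LS}+\frac{\Lambda\nu}{SK}\Big).
\]
For $H=1$, this is $\cO(R^\star+\Lambda)$. For the other choice, $1/H\le\min\{1,2B/K\}+6\delta/L+1/\Lambda$. Hence $T\le1+200\Lambda/H=\cO(R^\star)$, and so $R=\cO(R^\star)$.

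\section{Proof of Theorem \ref{t2}}\label{app:t2}
Suppose that the starting point of stage $j$ has expected gap at most $\Delta_j$. Apply \eqref{eq:main} conditionally on that point and take expectations. The output of the stage satisfies $\E\G^2\le\mu\Delta_j$, so by Assumption~\ref{a5} its expected gap is at most $\Delta_j/2$. By induction, the final expected gap is at most $2^{-M}\Delta\le\eta$.

The cost bounds of Theorem~\ref{t1} depend only on the parameters. In stage $j$ they apply with $\Lambda=\kappa\ge1$ and $\nu=\nu_j=\sigma^2/(\mu\Delta_j)$. Sum them over $j$, using $\sum_{j<M}\nu_j\le2\sigma^2/(\mu\eta)$ and the fact that a sum of minima is at most the minimum of the sums. This gives the stated bounds.

\section{Proof of Theorem \ref{t3}}\label{app:t3}
All instances have $z^0=0$. We may assume that $Q\le RSK$.

\subsection{A Hidden Client}
Take $d=1$, $h=0$, exact gradients and $f_i(x)=\frac L2x^2-2\epsilon N\zeta x\mathbf 1\{i=i^*\}$, where $i^*\in[N]$ and $\zeta\in\{\pm1\}$ are independent and uniform. Each $r_i$ is constant, and the gap is $2\epsilon^2/L\le\Delta$ if $c\le1/2$. Suppose that at most $N/2$ clients call their oracles. Run the algorithm with the linear term deleted. With probability at least $1/2$, it never queries $i^*$, and then the true run is the same. This event and the resulting output are independent of $\zeta$. Hence $\E|L\hat z-2\epsilon\zeta|^2\ge2\epsilon^2$, a contradiction. Therefore
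\begin{equation}\label{eq:hidden}
\min\{SR,Q\}>N/2 .
\end{equation}

\subsection{The Chain}
Let $m,n\ge1$, let $D$ be a multiple of $n$, and write $x=(x_1,\dots,x_m)\in(\mathbb R^D)^m$. Split the $D$ coordinates into $n$ equal parts, with coordinate projections $\Pi_1,\dots,\Pi_n$. Let $u_1,\dots,u_m$ be independent and uniform on $\{\pm D^{-1/2}\}^D$. We call $\Pi_ru_j$ the $r$-th \emph{share} of $u_j$. Its norm is $n^{-1/2}$.

Let $\mathbb B\subset\mathbb R^D$ be the closed ball of radius $0.98$ about the origin, and let $q=\frac12\dist(\cdot,\mathbb B)^2$. Put $\chi(t)=t$ for $t\le0.98$ and $\chi(t)=0.98+0.02\tanh(50(t-0.98))$ otherwise. Define $y(v)=\chi(\|v\|)v/\|v\|$, with $y(0)=0$. The map $y$ is $C^2$, is the identity on $\mathbb B$, and satisfies $\|y\|<1$. Its first two derivatives are bounded by absolute constants. Its Jacobian $y'(v)$ is symmetric and positive definite, and has $v\ne0$ as an eigenvector.

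Fix a smooth non-decreasing $\psi$ that equals $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,\infty)$. Let $a_0=1$ and $a_j=\langle u_j,y(x_j)\rangle$. For $w=(w_1,\dots,w_m)$, set
\begin{equation}\label{eq:chain}
F_w(x)=\sum_{j=1}^m\Big[q(x_j)-\psi(a_{j-1})\big(2+\langle w_j,y(x_j)\rangle\big)\Big],\qquad\pi(x)=\max\{j:a_j>0.8\}.
\end{equation}
For fixed $u$, the function $F_w$ is affine in $w$. We use three families of instances.
\begin{itemize}
\item \emph{Family I} ($n\in\{2,N\}$, $h=0$, exact gradients). Split the clients into $n$ groups of sizes $N_r\ge N/(2n)$. Group $r$ has the loss $F_w$ with $w_j=(N/N_r)\Pi_ru_j$. Then $\|w_j\|\le2\sqrt n$ and $f=F_u$.
\item \emph{Family II} ($n\ge1$, $h=0$). All losses equal $F_u$. At $x$, the oracle draws $r\in[n]$ uniformly. It forms $w$ from $u$ by replacing block $j=\pi(x)+1$, if $j\le m$, with $n\Pi_ru_j$. It returns $\nabla F_w(x)$, with $w$ held fixed in the differentiation. This is unbiased, and $\|n\Pi_ru_j-u_j\|^2=n-1$.
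\item \emph{Family III} ($n=2$, exact gradients). Let $e_j=(\Pi_1-\Pi_2)u_j$, which is orthogonal to $u_j$. All losses equal $F_w$ with $w_j=2\Pi_1u_j=u_j+e_j$. The term $h$ is the indicator of $C=\prod_jC_j$, where $C_j=\{v\in\mathbb B:\langle e_j,v\rangle\le0.04\}$.
\end{itemize}

\begin{lemma}\label{l4}
There are absolute constants $C_0,\gamma>0$ such that:
\begin{enumerate}
\item[(a)] $F_w$ is $C_0\max\{1,\max_j\|w_j\|\}$-smooth, and adding $p$ to one block of $w$ changes $\nabla F_w(x)$ by at most $C_0\|p\|$;
\item[(b)] in each family, $\phi(0)-\phi^*\le4m$;
\item[(c)] in each family, $\pi(x)<m$ implies $\G(x)\ge\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The gradient of $q$ is $1$-Lipschitz. The $j$-th product in \eqref{eq:chain} involves only blocks $j-1$ and $j$, and its Hessian has norm $\cO(1+\|w_j\|)$. Products with indices of equal parity involve disjoint blocks, which gives the smoothness bound. Adding $p$ to $w_j$ subtracts $\psi(a_{j-1})\langle p,y(x_j)\rangle$, whose gradient has norm $\cO(\|p\|)$.

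(b) In each family, $f=F_w$ with all $\|w_j\|\le2$. Hence $\phi\ge-4m$, while $\phi(0)\le0$.

(c) Since $a_m\le0.8$, there is a first index $j$ with $a_j<0.9$. Then $\psi(a_{j-1})=1$ and
\[
\nabla_{x_j}F_w(x)=\nabla q(x_j)-y'(x_j)(w_j+Au_j),
\]
where $A=\psi'(a_j)(2+\langle w_{j+1},y(x_{j+1})\rangle)\in[0,4\max\psi']$, and $A=0$ if $j=m$.

In Families I and II, $w=u$, and this block does not vanish when $a_j\le0.9$. Indeed, on $\mathbb B$ it equals $-(1+A)u_j$. Outside $\mathbb B$, the vector $\nabla q(x_j)$ is a positive multiple of $x_j$. Vanishing would then make $u_j$ a positive multiple of $x_j$, so that $a_j=\chi(\|x_j\|)>0.98$. The norm of the block is a continuous function of $(A,\langle u_j,x_j\rangle,\|x_j\|)$ that does not depend on $D$, and it tends to infinity uniformly as $\|x_j\|\to\infty$. By compactness, it has an absolute positive lower bound on $\{a_j\le0.9\}$.

In Family III, we may assume that $x\in C$, since otherwise $\G(x)=\infty$. The block is then $-(1+A)u_j-e_j$. As $0.98u_j\in C_j$, the vector $p=0.98u_j-x_j$ has a non-positive inner product with every normal vector of $C_j$ at $x_j$. Also $\langle u_j,p\rangle\ge0.08$, $\langle e_j,p\rangle\ge-0.04$ and $\|p\|\le2$. Hence block $j$ of any element of $\nabla f(x)+\partial h(x)$ has inner product at most $-0.04$ with $p$, and $\G(x)\ge0.02$.
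\end{proof}

\subsection{Progress along the Chain}
\begin{lemma}\label{l5}
Define
\[
\bar\jmath=\min\Big\{2R,\frac{4SR}n,\frac{2Q}n\Big\}\ \text{in Family I},\qquad
\bar\jmath=\min\Big\{2R\Big(1+\frac Kn\Big),\frac{2Q}n\Big\}\ \text{in Family II},\qquad
\bar\jmath=P\ \text{in Family III}.
\]
If $D$ is large enough, the output of any algorithm with budgets $R,Q,P$ satisfies $\pi(\hat z)\le\bar\jmath$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
\emph{An ideal run.} We run the algorithm with modified answers. Each party has a state $(j,I)$, where $I\subset[n]$ and $|I|\le n/2$, starting from $(0,\emptyset)$. The state records that $u_1,\dots,u_j$ and the shares of $u_{j+1}$ indexed by $I$ are exposed. Whenever $|I|$ exceeds $n/2$, the state becomes $(j+1,\emptyset)$. Once $j=m$, the state is frozen and true answers are given.

Every gradient call has a share index $r$. It is the caller's group in Family I, the drawn index in Family II, and $1$ in Family III. A call at $x$ in state $(j,I)$ is answered as if $a_k\le0.8$ for all $k>j$. That is, $\psi(a_k)$ and $\psi'(a_k)$ are set to zero for these $k$, and $\pi(x)$ is computed from $a_0,\dots,a_j$. Then $r$ is added to $I$. By \eqref{eq:chain}, this answer depends on $u$ only through $u_1,\dots,u_j$ and $\Pi_ru_{j+1}$. It is the true answer if $\pi(x)\le j$.

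Proximal calls reveal nothing when $h=0$. In Family III, a proximal call at $x$ in state $(j,I)$ returns the projection of $x_k$ onto $C_k$ for $k\le j+1$, and its projection $\bar x_k$ onto $\mathbb B$ for $k>j+1$. The state becomes $(j+1,\emptyset)$. This is the true answer if $\langle e_k,\bar x_k\rangle\le0.04$ for all $k>j+1$.

Selected clients begin a round in the state of the server. At its end, the server takes the largest $j$ among them and the union of the sets $I$ attached to that $j$, and advances if the union is too large. Thus the server's state covers everything exposed so far.

\emph{The two runs agree.} Fix the random seeds of the algorithm and of the oracle. Consider one call in the ideal run, or the output, made in state $(j,I)$. Its point $x$ is determined by the earlier rounds and by the caller's own earlier calls in the current round. This is a deterministic procedure that reads coordinates of $u$ adaptively, and it has read only coordinates exposed in $(j,I)$. Conditionally on what it has read, $x$ and $(j,I)$ are fixed, and the unexposed signs are independent and uniform.

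For $k>j$, the exposed coordinates contribute at most $\sqrt{|I|/n}<0.71$ to $a_k$. The rest is a sum of independent signs whose squared coefficients total at most $1/D$. By Hoeffding's inequality, it exceeds $0.04$ with probability at most $e^{-0.0008D}$. The same bound applies to $\langle e_k,\bar x_k\rangle$ for $k>j+1$. Take a union bound over the blocks, the calls and the output, and choose $D$ with $m(Q+P+1)e^{-0.0008D}\le1/2$, omitting $P$ in Families I and II. With probability at least $1/2$, all ideal answers are true, so the two runs coincide, and $\pi(\hat z)$ is at most the server's final index $j$.

\emph{Counting.} It remains to show that this index is at most $\bar\jmath$. In Families I and II, leaving an index $j$ requires more than $n/2$ distinct shares of $u_{j+1}$, each obtained by a call made at index $j$. This gives the bound $2Q/n$.

In Family I, a client always obtains the same share index, and $1\le n/2$. Within a round, it therefore advances at most once and obtains shares of at most two of the vectors $u_j$. The server's merge advances at most once more. This gives the bounds $2R$ and $4SR/n$.

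In Family II, every advance of a client after its first in a round takes more than $n/2$ calls. Including the merge, a round advances the index by at most $2+2K/n$.

In Family III, $I\subseteq\{1\}$ at all times, so only proximal calls advance the index. This gives the bound $P$.
\end{proof}

\subsection{Scaling}
For $\beta>0$, put
\[
\lambda=\frac{2\epsilon}{\gamma\beta},\qquad m=\Big\lfloor\frac{\gamma^2\beta\Delta}{16\epsilon^2}\Big\rfloor .
\]
Replace each loss $F$ by $\beta\lambda^2F(\cdot/\lambda)$ and $h$ by $h(\cdot/\lambda)$, and scale the oracles accordingly. Smoothness constants are multiplied by $\beta$, while gradients and $\G$ are multiplied by $\beta\lambda=2\epsilon/\gamma$. The gap is at most $4m\beta\lambda^2\le\Delta$. If $\bar\jmath<m$, Lemmas~\ref{l4} and~\ref{l5} give $\G(\hat z)\ge2\epsilon$ with probability at least $1/2$. Then $\E\G(\hat z)^2\ge2\epsilon^2$ for some fixed $u$. So whenever the scaled family satisfies Assumptions~\ref{a2} and~\ref{a4}, we must have $\bar\jmath\ge m$. This holds trivially if $m=0$.

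In Family I, take $\beta=\delta/(4C_0\sqrt n)$. Every loss is $(\delta/2)$-smooth, so it is $L$-smooth and each $r_i$ is $\delta$-Lipschitz. By \eqref{eq:hidden}, $\bar\jmath\ge1$, hence $\bar\jmath\ge(m+1)/2=\Omega(\Lambda\delta/(L\sqrt n))$. The choices $n=2$ and $n=N$ give
\[
R=\Omega\Big(\Lambda\frac\delta L\Big),\qquad R=\Omega\Big(\Lambda\frac{\delta\sqrt N}{LS}\Big),\qquad Q=\Omega\Big(\Lambda\frac{\delta\sqrt N}L\Big).
\]

In Families II and III, take $\beta=L/(2C_0)$. The losses are identical and $L$-smooth, and $m=\Omega(\Lambda)$ if $c$ is small enough. In Family II, the variance is at most $(2\epsilon C_0/\gamma)^2(n-1)$ by Lemma~\ref{l4}(a). So we may take $n=1+\lfloor\gamma^2\nu/(4C_0^2)\rfloor=\Omega(1+\nu)$. Using $Q\le RSK$, we obtain
\[
Q=\Omega\big(\Lambda(1+\nu)\big),\qquad R=\Omega\Big(\frac{\Lambda\nu}{SK}\Big),\qquad R=\Omega\Big(\Lambda\min\Big\{1,\frac{1+\nu}K\Big\}\Big).
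\]
Family III gives $P\ge m=\Omega(\Lambda)$. Together with \eqref{eq:hidden}, these bounds cover every term of $R^\star$, $Q^\star$ and $P^\star$, which proves the theorem.

\end{document}
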